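# THE NUMBER OF BANDWIDTHS NEEDED FOR AN EFFICIENT JACKKNIFE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear combinations of $p\ge2$ density estimates on $\mathbb R^d$ that use one fixed nonnegative, square integrable kernel and nonrandom weights and scalar bandwidths. Efficiency is measured by mean integrated square error against the best of all kernel estimators. The densities considered, which include the normal, have isotropic characteristic functions that decrease rapidly. A kernel with finite $\beta$th moment and efficiency one exists if and only if $\beta<p-(d+1)/2$, and we give it explicitly. When $\beta>p-(d+1)/2$, the efficiency is bounded away from one uniformly over all such kernels. On the line, the least number of bandwidths that can make a kernel of finite variance efficient is four. For $2\le p\le d$ and no moment restriction, the best efficiency lies between $(cp/d)^d$ and $(Cp/d)^d$, with absolute constants $c$ and $C$.

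# CHAPTER I

# INTRODUCTION

Suppose $x_1,\dots,x_n$ are independent observations from a density $f$ on $\mathbb R^d$. In this paper a *kernel* is a probability density $K$ on $\mathbb R^d$ with $\int K^2<\infty$. The estimator of Parzen [1962] is

$$f_n(y,K,h)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x_i-y}{h}\Big).$$

Sommers [1972] reduced its bias by means of the generalized jackknife; see also Schucany and Sommers [1977] and Jones and Foster [1993]. With a single kernel the jackknife has the form

$$G=\sum_{j=1}^pa_jf_n(y,K,h_j).\tag{1.1}$$

Sommers worked on the line with kernels having $2p$ moments, and obtained a mean square error of order $n^{-4p/(4p+1)}$. In his Chapter VI he set aside kernels such as $\sin^2x/x^2$, because they have no second moment.

A more demanding standard appears in his introduction. Watson and Leadbetter [1963] found the least mean integrated square error (MISE) available to any kernel estimator, with signed kernels allowed, and Pickands [1969] measured efficiency against it. For the standard normal density on the line this least error is asymptotic to $\sqrt{\log n}/(\pi n)$. We ask when (1.1) can reach it.

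The answer is governed by the number

$$\alpha=p-\frac{d+1}2 .$$

Let $p\ge2$ and $\beta\ge0$, and let $f$ belong to the class $\mathcal S$ of Chapter II, which contains the standard normal and Cauchy densities. The kernel is fixed. The weights and bandwidths are nonrandom but may depend on $n$ and $f$. We prove the following.

1. If $\beta<\alpha$, an explicit kernel with finite $\beta$th moment has efficiency one (Theorem IIA).
2. If $\beta=\alpha$, kernels with finite $\beta$th moment have efficiencies arbitrarily near one, but none attains one (Theorems IIB and IV).
3. If $\beta>\alpha$, all these efficiencies are at most $1-c(d,p,\beta)$, where $c(d,p,\beta)>0$ (Theorem IV).
4. Every kernel has efficiency at most $(Cp/d)^d$. For $p\le d$ some kernel has efficiency at least $(cp/d)^d$ (Theorems VA and VB).

The closest earlier work concerns kernels whose Fourier transform equals one near the origin. Davis [1977] studied the efficiency of the Fourier integral estimator, which is the ideal member of this family. Chacón, Montanero and Nogales [2007] showed that a flat transform is what allows the parametric rate. Politis and Romano [1995, 1999] obtained flat transforms by combining two bandwidths. On the line they combine two Fejér kernels, so the case $d=1$, $p=2$ of statement 1 is in substance known. In higher dimensions their base kernel need not be nonnegative. As far as we know, the threshold $\alpha$, the uniform gap above it and the order $(p/d)^d$ are new.

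Several tools are borrowed. The positivity of our efficient kernel is an inequality of Makai [1952], and its transform is of the type studied by Buhmann [2001] and by Cho, Chung and Yun [2018]. The smoothness of radial characteristic functions, used in statement 2, goes back to Schoenberg [1938]. The treatment of merging bandwidths follows the idea of Hobby and Rice [1967]. Theorem III is related to the inequalities for exponential sums of Borwein and Erdélyi [1996].

# CHAPTER II

# THE JACKKNIFE AND ITS EFFICIENCY

## 1. Definitions

Write $\hat f(t)=\int e^{it\cdot x}f(x)\,dx$ and $g=|\hat f|^2$. The *filter* of (1.1) is $w(t)=\sum a_j\hat K(-h_jt)$. Parseval's formula gives

$$(2\pi)^d\,\mathrm{MISE}=\int|1-w|^2g\,dt+\frac1n\int|w|^2(1-g)\,dt.\tag{2.1}$$

Minimizing over the value of $w$ at each point gives the Watson–Leadbetter bound

$$J_n=(2\pi)^{-d}\int\frac{g(1-g)}{1+(n-1)g}\,dt .$$

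Let $I_n$ be the infimum of the MISE of (1.1) over all real $a_j$ and all $h_j>0$. Define

$$\operatorname{eff}(K)=\limsup_{n\to\infty}\frac{J_n}{I_n},\qquad \operatorname{Eff}(\beta)=\sup\Big\{\operatorname{eff}(K):\int|x|^\beta K<\infty\Big\}.$$

Every lower bound on efficiency below also holds with $\liminf$ in place of $\limsup$.

The class $\mathcal S$ consists of the densities for which $g$ depends only on $r=|t|$, is positive and nonincreasing, and satisfies $g(cr)/g(r)\to0$ as $r\to\infty$ for every $c>1$. From now on $f\in\mathcal S$ and $p\ge2$. The kernels we construct and the constants in our theorems do not depend on $f$.

Choose $T_n$ with $g(T_n)=1/n$. Then $ng(T_nu)$ tends to $\infty$ for $u<1$ and to $0$ for $u>1$. For large $r$ we have $g(2r)\le2^{-d-1}g(r)$, so $ng(T_nu)\le2^{d+1}u^{-d-1}$ for $u\ge1$ and large $n$. Let $\omega$ be the volume of the unit ball. Dominated convergence gives

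$$(2\pi)^dJ_n\sim\frac{\omega T_n^d}{n},\qquad \int_{|t|>T_n}g\,dt=o\Big(\frac{T_n^d}{n}\Big).\tag{2.2}$$

For a spherically symmetric kernel we write $\hat K(t)=\varphi(|t|)$, and we let $\rho$ be the length of a random vector with density $K$. Then $\varphi(t)=E\,\Omega(t\rho)$, where $\Omega(r)$ is the average of $\cos(ru_1)$ over the unit sphere. The function $\Omega$ is even and entire, and the usual Bessel estimates (Stein and Weiss [1971], Chapter IV) give

$$|\Omega^{(k)}(r)|\le C_{k,d}\,(1+r)^{-(d-1)/2},\qquad r\ge0.\tag{2.3}$$

## 2. A Sufficient Condition

**Theorem IA:** Let $K$ be spherically symmetric, and suppose that $w(t)=\sum_{j=1}^pa_j\varphi(h_jt)$ equals one for $0\le t<\tau$. Then

$$\liminf_{n\to\infty} \frac{J_n}{I_n}\ \ge\ \frac{\omega\tau^d}{\int_{\mathbb R^d}w(|t|)^2dt}.$$

**Proof:** Use the bandwidths $\tau h_j/T_n$. The filter is bounded and equals one for $|t|<T_n$, so the first term of (2.1) is $o(T_n^d/n)$ by (2.2). The second term is at most $n^{-1}(T_n/\tau)^d\int w^2$. ∎

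Our filters will be built from the two-term jackknife

$$\mathcal G_\lambda\varphi(t)=\frac{\varphi(t)-R\,\varphi(qt)}{1-R},\qquad R=q^{-\lambda},\quad q>1,\quad\lambda>0.\tag{2.4}$$

This operation preserves constants, removes $t^\lambda$, and multiplies every other power by a constant. A product of $p-1$ such operations gives an estimator (1.1) with bandwidths $h,qh,\dots,q^{p-1}h$ and weights summing to one.

## 3. A Necessary Condition

As $n$ grows the bandwidths may merge and the weights may become unbounded, so derivatives with respect to the bandwidth must be allowed for. A *$p$-point functional* is an expression

$$A[u]=\sum_i\sum_{k<m_i}b_{ik}\,u^{(k)}(y_i),\qquad\sum_im_i\le p,$$

with real $b_{ik}$ and distinct real $y_i$. We write $P(s)=A[e^{sy}]$.

**Theorem IB:** Suppose $\operatorname{eff}(K)>0$, and let $\varphi$ be the transform of the spherical average of $K$. Then there exist a function $w$ on $(0,\infty)$ and a $p$-point functional $A$ such that

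1) $w=1$ almost everywhere on $(0,1)$;

2) $V:=d\int_0^\infty w(t)^2t^{d-1}dt\le1/\operatorname{eff}(K)$;

3) for every smooth $\chi$ of compact support,

$$\int\chi(v)\,w(e^v)\,dv=A\Big[\,y\mapsto\int\chi(v)\,\varphi(e^{v+y})\,dv\Big].\tag{2.5}$$

**Proof:** The expression (2.1) is convex in the filter and invariant under orthogonal maps. Averaging $K$ therefore does not increase $I_n$, and it does not change the law of $\rho$.

Along a subsequence, choose estimators with $\mathrm{MISE}/J_n\to1/\operatorname{eff}(K)$. Replacing $K$ by its average, we obtain filters $w_n(u)=\sum a_j\varphi(h_jT_nu)$ for which

$$\limsup\ d\int_0^\infty\big[(1-w_n)^2\,ng(T_nu)+w_n^2\,(1-g(T_nu))\big]u^{d-1}du\le\frac1{\operatorname{eff}(K)}.$$

The first term forces $w_n\to1$ in $L^2(u^{d-1}du)$ on $(0,u_0)$ for each $u_0<1$. In the second term, $g(T_nu)\to0$ uniformly on $[u_0,\infty)$ for each $u_0>0$. Hence $w_n$ is bounded in $L^2(u^{d-1}du)$, and a weak limit $w$ satisfies 1) and 2).

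Put $\psi(v)=e^{dv/2}\varphi(e^v)$, a nonzero element of $L^2(\mathbb R)$. Then $e^{dv/2}w_n(e^v)$ is a combination of at most $p$ distinct translates $\psi(v+y_{nj})$. Pass to a subsequence on which their number is constant and all the $y_{nj}$ and their differences converge in $[-\infty,\infty]$. Group into clusters the points whose differences tend to zero.

In a cluster of $m$ points, replace the translates by their divided differences in $y$ of orders $k=0,\dots,m-1$. These span the same space. If the cluster tends to a finite $y$, they converge as distributions to $\psi^{(k)}(\cdot+y)/k!$. If it tends to $\pm\infty$, they converge to zero, because $\psi\in L^2$.

The coefficients in this basis are bounded. If they were not, we could divide by the largest coefficient, translate its cluster to the origin, and pass to the limit along a subsequence. The result would be a nontrivial relation $\sum c_{ik}\psi^{(k)}(\cdot+y_i)=0$. Its Fourier transform says that $\hat\psi$ times a nonzero exponential polynomial vanishes, which is impossible.

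We may therefore let the coefficients converge. Thus $e^{dv/2}w(e^v)$ is a combination of the distributions $\psi^{(k)}(v+y_i)$ with $k<m_i$ and $\sum m_i\le p$. Division by $e^{dv/2}$ gives 3). ∎

Let $M(s)=E\rho^s$. If $K$ has a finite moment of order $\beta\ge0$, then $M$ is analytic for $-d/2<\operatorname{Re}s<\beta$. The left-hand limit comes from $\int K^2<\infty$ and the Cauchy–Schwarz inequality.

**Corollary I:** In the setting of Theorem IB, define for $\sigma=\operatorname{Re}s>-d/2$

$$B(s)=\frac{2^s\,\Gamma(\frac{d+s}2)}{\Gamma(\frac d2)\,\Gamma(1-\frac s2)},\qquad W(s)=1-s\int_1^\infty w(t)\,t^{-s-1}dt,\qquad Q=BW.$$

Then $Q$ is analytic, $Q(0)=1$, and

$$|W(s)|\le1+|s|\Big(\frac{V}{d+2\sigma}\Big)^{1/2}.\tag{2.6}$$

If $E\rho^\beta<\infty$, then

$$M(s)P(s)=Q(s)\qquad\text{for }-d/2<\operatorname{Re}s<\beta.\tag{2.7}$$

**Proof:** The Cauchy–Schwarz inequality gives (2.6) and the analyticity of $Q$.

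Now let $-d/2<\sigma<0$. Both $\varphi(t)t^{-s-1}$ and $w(t)t^{-s-1}$ are integrable. Apply Parseval's formula to $K$ and $e^{-\kappa|x|^2}$, and integrate against $\kappa^{-s/2-1}d\kappa$. This gives the classical identity

$$M(s)=-sB(s)\int_0^\infty\varphi(t)\,t^{-s-1}dt.$$

In (2.5) take $\chi(v)=e^{-sv}\zeta(v/L)$, where $\zeta$ is a cutoff with $\zeta(0)=1$, and let $L\to\infty$. We obtain $\int w\,t^{-s-1}dt=P(s)\int\varphi\,t^{-s-1}dt$. By 1), the left side equals $-W(s)/s$. This proves (2.7) for $\sigma<0$, and analytic continuation gives the rest. ∎

# CHAPTER III

# THEORETICAL CONSIDERATIONS

## 1. Kernels Which Attain the Bound

Put $\nu=p-2+d/2$, so that $\nu\ge1/2$, and let

$$\Lambda(r)=\int_0^r\sqrt u\,J_\nu(u)\,du,$$

where $J_\nu$ is the Bessel function. Makai's inequality states that $\Lambda\ge0$. We recall the argument.

The function $y=\sqrt uJ_\nu(u)$ vanishes at $0$ and satisfies $y''+a(u)y=0$, where $a(u)=1-(\nu^2-\frac14)u^{-2}$ is nondecreasing. At a positive zero $z$, set $v_\pm(x)=|y(z\pm x)|$. While both are positive, $(v_+'v_--v_+v_-')'\le0$, and hence $v_+\le v_-$. Each arch of $y$ therefore has no more area than the one before it. The first arch is positive, so $\Lambda\ge0$.

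The asymptotic expansion of $J_\nu$ also gives, for some constants $\ell$ and $r_0$,

$$\Lambda(r)=\ell+\sqrt{2/\pi}\,\sin(r-r_0)+o(1),\qquad r\to\infty.\tag{3.1}$$

Since $\Lambda\ge0$, we have $\ell>0$.

**Theorem IIA:** Suppose $\alpha>0$. Then

$$K_*(x)=\frac{\alpha\,2^{p-2}(p-2)!}{(2\pi)^{d/2}}\ \frac{\Lambda(|x|)}{|x|^{d+\alpha}}$$

is a bounded kernel with finite moments of all orders $\beta<\alpha$. For this kernel $J_n/I_n\to1$.

**Proof:** Let $U_\lambda$ denote independent random variables with $\Pr(U_\lambda\le u)=u^\lambda$ on $[0,1]$. A repeated index denotes an independent copy. Let $Z_0=U_2U_4\cdots U_{2p-4}$, with $Z_0=1$ if $p=2$. Comparison of moments shows that $\Pr(Z_0>t)=(1-t^2)_+^{p-2}$. The inverse Fourier transform of this function on $\mathbb R^d$ is

$$L(r)=(2\pi)^{-d/2}\,2^{p-2}(p-2)!\ r^{-\nu}J_\nu(r)$$

(Stein and Weiss [1971], Chapter IV). Hence $\varphi(t)=\Pr(U_\alpha Z_0>t)$ has inverse transform

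$$E\big[U_\alpha^dL(U_\alpha r)\big]=\alpha r^{-d-\alpha}\int_0^ru^{d+\alpha-1}L(u)\,du.$$

Since $d+\alpha-1-\nu=\frac12$, this is $K_*$. It is nonnegative and bounded, and it is $O(r^{-d-\alpha})$ by (3.1). Its integral is $\varphi(0)=1$.

Conditionally on $U_\lambda\le1/q$, an event of probability $R=q^{-\lambda}$, the variable $U_\lambda$ has the law of $U_\lambda/q$. So for any independent $Z>0$, the operation (2.4) carries $\Pr(ZU_\lambda>t)$ to $\Pr(ZU_\lambda'>t)$, where $U'_\lambda$ is $U_\lambda$ conditioned to exceed $1/q$.

Apply this to each of the $p-1$ factors of $U_\alpha Z_0$. The filter

$$w=\mathcal G_\alpha\,\mathcal G_2\,\mathcal G_4\cdots\mathcal G_{2p-4}\,\varphi$$

is the survival function of a variable with values in $[q^{1-p},1]$. Theorem IA gives $\liminf J_n/I_n\ge q^{-d(p-1)}$. Now let $q\downarrow1$. ∎

A small perturbation reaches the boundary case.

**Theorem IIB:** If $\alpha\ge0$, then $\operatorname{Eff}(\alpha)=1$.

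**Proof:** Fix $0<\delta<1$, and let $Z$ be an independent variable with a smooth density supported in $[1-\delta,1]$. The function $\Pr(ZZ_0>|t|)$ is smooth on $\mathbb R^d$ and has compact support. Its inverse transform $L_\delta(r)=E[Z^dL(Zr)]$ therefore decreases rapidly, and $L_\delta(0)>0$. As before, for $\lambda>0$ the function $\Pr(U_\lambda ZZ_0>t)$ has inverse transform

$$K_\lambda=\lambda r^{-d-\lambda}F_\lambda(r),\qquad F_\lambda(r)=\int_0^ru^{d+\lambda-1}L_\delta(u)\,du.$$

The function $F_\alpha(r)$ is a positive multiple of $E[Z^{-\alpha}\Lambda(Zr)]$. It is positive for $r>0$, because $\Lambda$ is nonnegative and vanishes on no interval. By (3.1) and the Riemann–Lebesgue lemma it has a positive limit at infinity.

Choose $r_1>0$ with $L_\delta>0$ on $[0,r_1]$. Every $F_\lambda$ is nonnegative there. On $[r_1,\infty)$ the function $F_\alpha$ is bounded away from zero, and $F_\lambda\to F_\alpha$ uniformly as $\lambda\downarrow\alpha$. So for $\lambda$ slightly greater than $\alpha$, $K_\lambda$ is a bounded kernel with finite $\alpha$th moment. The last step of the preceding proof gives it efficiency at least $(1-\delta)^d$. ∎

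## 2. An Inequality for $p$-Point Functionals

Our upper bounds on efficiency must hold for all weights, however large. The next result supplies the necessary control. Write $\|u\|=\max_{k\le p-1}\sup|u^{(k)}|$.

**Theorem III:** Let $A$ be a $p$-point functional, let $\delta>0$, and let $S=\max_{-\delta\le s\le\delta}|P(s)|$. Then

1) $|A[u]|\le C(p,\delta)\,S\,\|u\|$;

2) $|P(i\tau)|\le(8e^2)^{p-1}(1+|\tau|/\delta)^{p-1}S$ for all real $\tau$.

**Proof:** Put $N=p-1$. By a change of scale in $y$ we may take $\delta=N$. Let

$$z=\frac{e^y}{1+e^y},\qquad H(z)=\big(z(1-z)\big)^Nu(y).$$

Let $\Pi$ be the polynomial of degree at most $N$ that interpolates $H$ at the points $z(y_i)$ with multiplicities $m_i$, taken of least degree. Then $A[u]=A\big[\Pi(z)/(z(1-z))^N\big]$.

The nodes lie in $(0,1)$. By Newton's formula, the absolute values of the coefficients of $\Pi$ have sum at most $2^N\sum_{k\le N}\sup|H^{(k)}|/k!$. For $0\le k\le N$,

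$$\frac{z^k}{(z(1-z))^N}=(1+e^{-y})^{N-k}(1+e^y)^N.$$

This is a combination of functions $e^{sy}$ with $|s|\le N$, and its coefficients are positive with sum at most $4^N$. Therefore

$$|A[u]|\le8^NS\sum_{k\le N}\frac{\sup|H^{(k)}|}{k!}.$$

Since $dz/dy=z(1-z)$, induction shows that $H^{(k)}$ is $(z(1-z))^{N-k}$ times a combination of $u,\dots,u^{(k)}$ with fixed polynomial coefficients. This proves 1).

For $u=e^{i\tau y}$ we have $H=z^{N+i\tau}(1-z)^{N-i\tau}$. Leibniz's rule gives $|H^{(k)}|\le(2N)^k(1+|\tau|/N)^k$ for $k\le N$, and 2) follows. ∎

The nonnegativity of $K$ makes $M$ log-convex. This allows us to replace the unknown function $P$ by $Q$, which is controlled by $V$.

**Corollary II:** In the setting of Corollary I, suppose $[\sigma-\delta,\sigma+\delta]\subset(-d/2,\beta)$. For any $r>0$ let $S=\max_{-\delta\le s\le\delta}r^{-s}|Q(\sigma+s)|$. Then

$$M(\sigma)\,\big|A[e^{\sigma y}u]\big|\le C(p,\delta)\,S\,\|u\|,\tag{3.2}$$

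$$|Q(\sigma+i\tau)|\le(8e^2)^{p-1}(1+|\tau|/\delta)^{p-1}S.\tag{3.3}$$

**Proof:** Let $b=M'(\sigma)/M(\sigma)-\log r$. Log-convexity gives $M(\sigma)e^{bs}\le r^{-s}M(\sigma+s)$ for real $|s|\le\delta$. The $p$-point functional

$$u\mapsto M(\sigma)\,A\big[e^{\sigma y}u(y+b)\big]$$

takes the value $M(\sigma)e^{bs}P(\sigma+s)$ at $e^{sy}$. By (2.7) this is at most $S$ in absolute value for $-\delta\le s\le\delta$. Now apply Theorem III. For (3.2), note that $\|u\|$ is invariant under translation. For (3.3), use (2.7) and $|M(\sigma+i\tau)|\le M(\sigma)$. ∎

## 3. The Threshold Is Sharp

**Theorem IV:** Let $\beta\ge0$.

1) If $\beta=\alpha$, every kernel with finite $\beta$th moment has $\operatorname{eff}(K)<1$.

2) If $\beta>\alpha$, there is a constant $c(d,p,\beta)>0$ such that $\operatorname{Eff}(\beta)\le1-c(d,p,\beta)$.

**Proof:** We may assume that $\operatorname{eff}(K)\ge\frac12$. Theorem IB then applies, with $V\le2$.

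For 1), observe that $p-1-(d-1)/2=\alpha$. By (2.3) and dominated convergence, $\varphi(t)=E\,\Omega(t\rho)$ has $p-1$ continuous derivatives on $(0,\infty)$. By (2.5), $w$ has a continuous version. It equals one at $t=1$, so $V>1$.

For 2), fix an interval $[\sigma-\delta,\sigma+\delta]\subset(\alpha,\beta)$ with $\sigma<2p$. Since $\alpha>-d/2$, Corollary II applies. In the rest of this proof the constants depend only on $d,p,\beta$. Taking $r=1$ in the corollary, we have $S\le C$ by (2.6).

We use a test function that detects a jump of $w$ at $t=1$. Fix a smooth $\zeta$ supported in $(-1,1)$ with $\zeta^{(p-1)}(0)=1$. With $\partial=d/dv$ and $0<\eta<1$, let

$$\chi(v)=\eta^{p-1}\,\partial(\partial+2)\cdots(\partial+2p-2)\,\zeta(v/\eta).$$

This function is supported in $(-\eta,\eta)$ and satisfies

$$|\chi|\le C/\eta,\qquad\int_{-\eta}^0\chi\,dv=1+O(\eta),\qquad\int\chi(v)\,e^{2kv}dv=0\quad(0\le k<p).$$

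Since $w=1$ on $(0,1)$, the Cauchy–Schwarz inequality on $(0,\eta)$ gives

$$\int\chi(v)\,w(e^v)\,dv\ \ge\ 1-C\eta-C\eta^{-1/2}(V-1)^{1/2}.\tag{3.4}$$

We now bound the same integral from above. Put $\Psi(r)=\int\chi(v)\,\Omega(re^v)\,dv$ and $\theta=r\,d/dr$, and let $k\le p-1$.

For $r\le1$, the terms of degree below $2p$ in the Taylor series of $\Omega$ contribute nothing to $\Psi$. Applying $\int\chi=0$ and the mean value theorem to the remainder gives $|\theta^k\Psi(r)|\le C\eta r^{2p}$.

For $r\ge1$, (2.3) bounds $\theta^k\Omega$ by $Cr^\alpha$ and $\theta^{k+1}\Omega$ by $Cr^{\alpha+1}$ on $[r/e,er]$. Using $\int\chi=0$ again, we obtain $|\theta^k\Psi(r)|\le Cr^\alpha\min(1,\eta r)$.

With $\gamma=\min(1,\sigma-\alpha)>0$, the two estimates give

$$r^{-\sigma}|\theta^k\Psi(r)|\le C\eta^\gamma\qquad\text{for all }r>0.$$

Hence $u(y)=e^{-\sigma y}E\,\Psi(\rho e^y)$ satisfies $\|u\|\le CM(\sigma)\eta^\gamma$. By (2.5) and (3.2),

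$$\Big|\int\chi(v)\,w(e^v)\,dv\Big|=\big|A[e^{\sigma y}u]\big|\le C\eta^\gamma.$$

Comparing this with (3.4) and fixing $\eta$ small, we find that $V-1$ is at least a positive constant that does not depend on $K$. Since $\operatorname{eff}(K)\le1/V$, the proof is complete. ∎

## 4. Fewer Bandwidths Than Dimensions

Theorem IV shows that some efficiency is lost when $p<(d+1)/2$. We now find the size of the loss. In this section $c$ and $C$ denote positive absolute constants.

**Theorem VA:** Every kernel satisfies $\operatorname{eff}(K)\le(Cp/d)^d$.

**Proof:** Since $\operatorname{eff}(K)\le1$, we may assume that $d\ge7p$ and $\operatorname{eff}(K)>0$. Apply Corollary I with $\beta=0$. For $-d/2<\sigma<0$ let

$$F(\sigma)=\sup_{\operatorname{Re}s=\sigma}\frac{|Q(s)|}{|1-s/p|^p}.$$

By (2.7), $Q(s)(1-s/p)^{-p}$ is bounded on every closed substrip. The three lines theorem shows that $\log F$ is convex. We shall bound $F$ from above and from below at $\sigma_0=-(d-1)/2$, noting that $\sigma_0<-3p$.

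*a) The upper bound.* Put $a=(d+1)/4$. The beta integral gives

$$\Big|\frac{\Gamma(a+iy)}{\Gamma(a+\frac12+iy)}\Big|\le\frac{\Gamma(a)}{\Gamma(a+\frac12)}\le1.$$

So $|B(s)|\le1/\Gamma(d/2)$ on the line $\operatorname{Re}s=\sigma_0$. On that line $|1-s/p|\ge\max(1,|s|/p)$, and (2.6) yields

$$F(\sigma_0)\le\frac{(1+p)V^{1/2}}{\Gamma(d/2)}\le C^dd^{-d/2}V^{1/2}.\tag{3.5}$$

*b) Growth along the real axis.* Consider

$$H(s)=\frac{2^{-s}Q(s)\,\Gamma(1-\frac s2)}{\Gamma(1+3p+\frac s2)\,(7+\frac sp)^p}=\frac{W(s)\,\Gamma(\frac{d+s}2)}{\Gamma(\frac d2)\,\Gamma(1+3p+\frac s2)\,(7+\frac sp)^p}.$$

By the second form, (2.6) and Stirling's formula, $H$ is analytic and of polynomial growth for $\operatorname{Re}s\ge-3p$. On the boundary line, the two gamma factors in the first form are complex conjugates, and $|7+s/p|=|1-s/p|$. Thus $|H|\le2^{3p}F(-3p)$ there. By the Phragmén–Lindelöf theorem the same bound holds in the whole half-plane.

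For $x>0$ and $u\ge0$ we have $\Gamma(x+u)/\Gamma(x)\le(x+u)^u$. Taking $x=1-s/2$ and $u=s+3p$, we obtain

$$|Q(s)|\le7^p(8p)^{s+3p}F(-3p),\qquad-3p\le s\le0.\tag{3.6}$$

Since $Q(0)=1$, it follows that $F(-3p)\ge7^{-p}(8p)^{-3p}$.

*c) The lower bound.* Apply (3.3) with $\sigma=-2p$, $\delta=p$ and $r=8p$, and use (3.6) to bound $S$. We obtain

$$F(-2p)\le(C_1p)^pF(-3p)$$

with an absolute constant $C_1\ge16$. By convexity, the slope of $\log F$ between $\sigma_0$ and $-3p$ is at most $\log(C_1p)$. Therefore

$$F(\sigma_0)\ge(C_1p)^{\sigma_0+3p}F(-3p)\ge(C_1p)^{\sigma_0}\ge(C_1p)^{-d/2}.$$

Together with (3.5), this gives $V\ge(cd/p)^d$. ∎

**Theorem VB:** If $2\le p\le d$, there is a kernel with finite moments of all orders $\beta<1$ for which $\liminf J_n/I_n\ge(cp/d)^d$.

**Proof:** Let $T=c_0p$, where $c_0$ is a small absolute constant. We shall construct an even density $k$ on the line which vanishes on $(-1,1)$, and whose transform on $[0,T]$ involves only the powers $1,t,t^2,t^4,\dots,t^{2p-4}$. It will serve as the radial law of $K$.

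*a) A weight with a gap.* In the closed upper half-plane write $z=\cosh(a+ib)$ with $a\ge0$ and $0\le b\le\pi$. Put $\xi(z)=\sinh(a+ib)$, which is a branch of $\sqrt{z^2-1}$. Then $\operatorname{Im}\xi\ge\operatorname{Im}z$, and $\xi$ is purely imaginary on $[-1,1]$. Define

$$\Phi(z)=-\frac1I\int_0^\infty e^{3iT\xi(z+iv)}dv,\qquad I=\int_0^\infty e^{-3T\sqrt{1+v^2}}dv\ \ge\ \frac{e^{-3T}}{3T}.$$

This function is analytic in the half-plane and continuous up to the real axis. It satisfies

$$\Phi(0)=-1,\qquad|\Phi(z)|\le e^{3T}e^{-3T\operatorname{Im}z},\qquad\Phi'(z)=-\frac iI\,e^{3iT\xi(z)}.$$

The derivative is purely imaginary on $[-1,1]$, and $\Phi(-\bar z)=\overline{\Phi(z)}$. So on the real line $m=1+\operatorname{Re}\Phi$ is even, vanishes on $[-1,1]$, and satisfies $|m|\le2e^{3T}$.

Suppose $u$ is entire, real on the real axis, and $O\big((1+|z|)^{-2}e^{3T|\operatorname{Im}z|}\big)$. Cauchy's theorem gives $\int u\Phi\,dy=0$. Taking real parts,

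$$\int u\,m\,dy=\int u\,dy.\tag{3.7}$$

*b) The density on the line.* Let $k_0(y)=1/(2y^2)$ for $|y|\ge1$, and $k_0(y)=0$ otherwise. Its transform is

$$1-\frac\pi2|t|+\sum_{j\ge1}\frac{(-1)^{j+1}t^{2j}}{(2j-1)(2j)!}.$$

Let $\Delta(t)$ be the sum of the terms with $j\ge p-1$. Then $\Delta(0)=\Delta'(0)=0$, and

$$T\sup_{|t|\le2T}|\Delta''(t)|\le\frac{(2T)^{2p-3}e^{2T}}{(2p-3)!}\le(4ec_0)^{2p-3}e^{2T}.$$

Fix an even smooth $\kappa$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $D$ be the inverse transform of $\kappa(t/T)\Delta(t)$. Two integrations by parts give

$$|D(y)m(y)|\le C(4ec_0)^{2p-3}e^{5c_0p}\,y^{-2}\le\frac1{2y^2}.$$

The last inequality holds for all $p\ge2$ once $c_0$ is small, because $p\le2(2p-3)$.

Thus $k=k_0-Dm$ vanishes on $(-1,1)$ and satisfies $0\le k\le y^{-2}$. For $|t|\le T$, the Paley–Wiener theorem shows that (3.7) applies to $u(y)=D(y)\cos ty$. Hence $\hat k=\hat k_0-\Delta$ on $[-T,T]$. This has the required form, and $\hat k(0)=1$.

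*c) The kernel.* Let

$$K(x)=\frac{2k(|x|)}{d\,\omega\,|x|^{d-1}}.$$

This is a spherically symmetric kernel with finite moments of all orders below one, and $\int K^2\le2/\omega$. Its transform $\varphi(t)$ is the average of $\hat k(tu_1)$ over the unit sphere. On $[0,T]$, therefore, $\varphi$ equals one plus a combination of $t,t^2,t^4,\dots,t^{2p-4}$.

Take $q=e^{1/p}$ and $w=\mathcal G_1\mathcal G_2\mathcal G_4\cdots\mathcal G_{2p-4}\,\varphi$. Then $w=1$ on $[0,T/e]$. The absolute values of the two weights in $\mathcal G_\lambda$ have sum $\coth(\lambda/2p)\le1+2p/\lambda$. Consequently

$$\sum|a_j|\le(1+2p)\binom{2p-2}{p-2}\le8^p.$$

All the dilation factors $q^j$ are at least one, so $\int w^2\le64^p(2\pi)^d\cdot2/\omega$. Theorem IA now gives

$$\liminf\frac{J_n}{I_n}\ge\frac{\omega^2(c_0p/e)^d}{2\cdot64^p\,(2\pi)^d}.$$

The unit ball contains a cube of side $2/\sqrt d$, so $\omega^2\ge(4/d)^d$. Since $p\le d$, the theorem follows. ∎

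# CHAPTER IV

# EXAMPLES AND PRACTICAL CONSIDERATIONS

## 1. The Line

Here $\alpha=p-1$. For $p=2$ the kernel of Theorem IIA is

$$K_*(x)=\frac{1-\cos x}{\pi x^2},\qquad\varphi(t)=(1-t)_+ .$$

Apart from scale, this is the kernel $\sin^2x/x^2$ which Sommers set aside. The ratio $R=h_1/h_2$ must be used in place of $h_1^2/h_2^2$. For a fixed bandwidth ratio $q$ the filter is the trapezoid of Politis and Romano, and Theorem IA gives an efficiency of at least $3/(q+2)$. Efficiency one is approached as $R\to1$, which is the regime Sommers treats as his Case II.

Suppose instead that a finite variance is required. By Theorem IV, the efficiency with two bandwidths is bounded away from one. With three it can be made arbitrarily near one, but cannot equal one. With four, Theorem IIA gives

$$K_*(x)=\frac{24}{\pi x^4}\Big(2+\cos x-\frac{3\sin x}{x}\Big),\qquad\varphi(t)=(1-t)_+^3(1+3t).$$

This kernel has variance $12$, and its transform is one of the functions of Wendland [1995]. The powers to be removed by (2.4) are $2$, $3$ and $4$.

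## 2. Higher Dimensions

By Theorems IIA and IV, the least $p\ge2$ for which some kernel with finite $\beta$th moment has efficiency one is

$$p=\Big\lfloor\beta+\frac{d+3}2\Big\rfloor .$$

Some values are listed below.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|---|
| no moment condition | 2 | 2 | 3 | 3 | 6 |
| finite mean | 3 | 3 | 4 | 4 | 7 |
| finite variance | 4 | 4 | 5 | 5 | 8 |

In the plane with $p=2$ we have $\varphi(t)=(1-\sqrt t)_+$, which Pasenchenko [1996] showed to be a characteristic function. The appropriate ratio is then $R=(h_1/h_2)^{1/2}$.

The kernel $K_*$ is also useful outside $\mathcal S$. As $q\downarrow1$, the filter in Theorem IIA converges boundedly to the indicator of a ball. For every square integrable $f$ and every $n$, it follows from (2.1) that $I_n$ is no larger than the MISE of the best spherical Fourier integral estimator.

# CHAPTER V

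# CONCLUSION

For densities in $\mathcal S$, finitely many bandwidths of one nonnegative kernel can do asymptotically as well as any kernel estimator. With $p\ge2$ and a finite $\beta$th moment, this is possible exactly when $p>\beta+(d+1)/2$. When $2\le p\le d$, the best efficiency over all kernels has $d$th root of exact order $p/d$. In high dimensions, therefore, a two-term jackknife of any fixed nonnegative kernel loses a factor of at least $(cd)^d$.

We have not found the exact value of $\operatorname{Eff}(\beta)$ for $\beta>\alpha$, nor the best constants in Theorems VA and VB. Weights chosen from the data, bandwidth matrices, and combinations of different kernels are not covered by our bounds.

# LIST OF REFERENCES

[1] Borwein, P. and Erdélyi, T. (1996). "A sharp Bernstein-type inequality for exponential sums." *Journal für die reine und angewandte Mathematik*, 476, pp. 127–141.

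[2] Buhmann, M.D. (2001). "A new class of radial basis functions with compact support." *Mathematics of Computation*, 70, pp. 307–318.

[3] Chacón, J.E., Montanero, J. and Nogales, A.G. (2007). "A note on kernel density estimation at a parametric rate." *Journal of Nonparametric Statistics*, 19, pp. 13–21.

[4] Cho, Y.-K., Chung, S.-Y. and Yun, H. (2018). "An extension of positivity for integrals of Bessel functions and Buhmann's radial basis functions." arXiv:1805.11863.

[5] Davis, K.B. (1977). "Mean integrated square error properties of density estimates." *Annals of Statistics*, 5, pp. 530–535.

[6] Hobby, C.R. and Rice, J.R. (1967). "Approximation from a curve of functions." *Archive for Rational Mechanics and Analysis*, 24, pp. 91–106.

[7] Jones, M.C. and Foster, P.J. (1993). "Generalized jackknifing and higher order kernels." *Journal of Nonparametric Statistics*, 3, pp. 81–94.

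[8] Makai, E. (1952). "On a monotonic property of certain Sturm–Liouville functions." *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, pp. 165–172.

[9] Parzen, E. (1962). "On estimation of a probability density function and mode." *Annals of Mathematical Statistics*, 33, pp. 1065–1076.

[10] Pasenchenko, O.Yu. (1996). "Sufficient conditions for the characteristic function of a two-dimensional isotropic distribution." *Theory of Probability and Mathematical Statistics*, 53, pp. 149–152.

[11] Pickands III, J. (1969). "Efficient estimation of a probability density function." *Annals of Mathematical Statistics*, 40, pp. 854–864.

[12] Politis, D.N. and Romano, J.P. (1995). "Bias-corrected nonparametric spectral estimation." *Journal of Time Series Analysis*, 16, pp. 67–103.

[13] Politis, D.N. and Romano, J.P. (1999). "Multivariate density estimation with general flat-top kernels of infinite order." *Journal of Multivariate Analysis*, 68, pp. 1–25.

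[14] Schoenberg, I.J. (1938). "Metric spaces and completely monotone functions." *Annals of Mathematics*, 39, pp. 811–841.

[15] Schucany, W.R. and Sommers, J.P. (1977). "Improvement of kernel type density estimators." *Journal of the American Statistical Association*, 72, pp. 420–423.

[16] Sommers, J.P. (1972). *Improved Density Estimation.* Technical Report No. 114, Department of Statistics, Southern Methodist University.

[17] Stein, E.M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press, Princeton.

[18] Watson, G.S. and Leadbetter, M.R. (1963). "On the estimation of the probability density, I." *Annals of Mathematical Statistics*, 34, pp. 480–491.

[19] Wendland, H. (1995). "Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree." *Advances in Computational Mathematics*, 4, pp. 389–396.
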